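# Regret Monitoring With Fading Memory and Inertia: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

*We consider the theorem of Arslan, Marden, and Shamma that generalized regret monitoring with fading memory and inertia converges almost surely to a pure Nash equilibrium in finite ordinal potential games without payoff ties. We give a shorter proof that exhibits one sequence of proposals ending the negotiation: follow better replies to an equilibrium, then let each vehicle step away and return if necessary. This order removes the invariance lemma and the preparatory phase of the original argument. The proof covers every finite game in which better replies can lead from each profile to a strict Nash equilibrium, under the original inertia assumption and weaker conditions on the response to regret. It requires a discount factor strictly between zero and one. The original statement also admits a discount factor of zero, and we show that it is false in that case.*

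## 1 Introduction

In the game-theoretical approach to vehicle-target assignment [1], each vehicle has its own utility, and the vehicles exchange proposals until they agree on an assignment. One mechanism for doing so is regret matching [2], which favors targets that would have done better than the vehicle's past proposals. By itself it need not produce agreement, even in a game with a common payoff [3, Proposition 9]. Arslan, Marden, and Shamma added fading memory and inertia, and proved almost sure convergence in ordinal potential games without ties [1, Theorem 4.1]. They treated weakly acyclic games in [4].

There is a standard way to analyze learning with inertia. With positive probability, the players stand still until the past is nearly forgotten, and then one of them improves. Repeating this leads to an equilibrium, where play is absorbed. Versions of this argument appear for better reply processes [5] and for variants of fictitious play [6–8]. For regret monitoring, the last step fails as it stands. A vehicle with no positive regret randomizes uniformly, so it may leave an equilibrium however long it has been there. Absorption requires every vehicle to have positive regret for its *own* target.

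The proof in [1], which is the simplest we know of, secures this property first. A preparatory phase establishes it at an arbitrary profile, with a case analysis for each vehicle (Claim 4.4 there). An invariance lemma then carries it through all future play (Claim 4.1 there). Only afterward do the vehicles move to an equilibrium.

We secure the property last. At a strict equilibrium, a vehicle that lacks it can step to any other target, and its return is then an ordinary better reply. The vehicle never has to move again, so no invariance lemma is needed. The entire proof becomes one explicit sequence of proposals with one probability bound. The ingredients are not new: the pauses, the absorbing states, and the device of stepping away and returning all occur in [1]. Our contribution is the reordering that makes the rest of that proof unnecessary. It also permits ties away from the equilibrium, as [8] does for best response dynamics.

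Two points in the statement of [1] need correction. Its memory parameter $\rho$ ranges over $(0,1]$, but the conclusion is false at $\rho=1$, so we prove it for $0<\rho<1$. Also, its conditions on the response function are inconsistent if imposed on all regret vectors. We use conditions that cover their intended meaning and both examples given there.

Section 2 fixes the game. Section 3 describes the mechanism and proves convergence. Section 4 examines the hypotheses, and Section 5 concludes.

## 2 Game-Theoretical Setting

There are $n$ vehicles $\mathcal V_1,\dots,\mathcal V_n$. Vehicle $\mathcal V_i$ has a finite target set $\mathcal A_i$ and a utility $U_i$ on the set of profiles $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$. A vehicle with only one target never moves and can be deleted, so we assume $|\mathcal A_i|\ge2$ throughout. The gain to $\mathcal V_i$ from replacing its target in $a$ by $b\in\mathcal A_i$ is

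$$D_i^b(a):=U_i(b,a_{-i})-U_i(a).$$

The target $b$ is a *better reply* at $a$ if $D_i^b(a)>0$. A profile $a$ is a *pure Nash equilibrium* if no vehicle has a better reply. It is a *strict Nash equilibrium* if $D_i^b(a)<0$ for all $i$ and all $b\ne a_i$. The game has *no ties* if $D_i^b(a)\ne0$ whenever $b\ne a_i$.

A *better reply path* is a finite sequence of profiles, each obtained from its predecessor by a better reply of one vehicle. Paths with no moves are allowed.

DEFINITION 2.1. *A game is* weakly acyclic *if from every profile some better reply path ends at a pure Nash equilibrium. It is an* ordinal potential game [9] *if there is a function $\phi:\mathcal A\to\mathbb R$ such that, for all $i$, $b$, and $a$,*

$$D_i^b(a)>0\iff\phi(b,a_{-i})>\phi(a).$$

## 3 The Negotiation Mechanism

### 3.1 Review: Generalized Regret Monitoring

At step $k=1,2,\dots$, the vehicles propose a profile $a(k)$, with $a(1)$ arbitrary. Vehicle $\mathcal V_i$ keeps a regret vector $R_i(k)\in\mathbb R^{\mathcal A_i}$, which starts at $R_i(1)=0$ and evolves by

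$$R_i^b(k+1)=(1-\rho)R_i^b(k)+\rho\,D_i^b(a(k)).\tag{1}$$

Here $1-\rho$ is the discount factor. At step $k>1$, the vehicles choose independently given the past. With probability $1-\alpha_i(k)$, vehicle $\mathcal V_i$ repeats $a_i(k-1)$. Otherwise it draws a target from the distribution $\mathrm{RM}_i(R_i(k))$, where $\mathrm{RM}_i$ is its *response function*.

ASSUMPTION 3.1. *For some constants $\underline\varepsilon$ and $\bar\varepsilon$, we have $0<\underline\varepsilon\le\alpha_i(k)\le\bar\varepsilon<1$ for all $i$ and all $k>1$.*

ASSUMPTION 3.2. *Each response function satisfies the following.*

*(a) If $x$ has no positive entry, then $\mathrm{RM}_i(x)$ is uniform.*

*(b) If $x^b$ is the only positive entry of $x$, then $\mathrm{RM}_i^b(x)=1$.*

*(c) For every $b$ and all $0<\eta\le B$, the probability $\mathrm{RM}_i^b(x)$ is bounded away from zero on $\{x:\|x\|_\infty\le B,\ x^b\ge\eta\}$.*

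In [1], the function $\mathrm{RM}_i$ is required to satisfy (a), to be continuous, and to obey

$$\mathrm{RM}_i^b(x)>0\iff x^b>0.\tag{2}$$

The last two requirements must be read on the set of vectors with a positive entry. Indeed, at $x=(t,-1,\dots,-1)$ the distribution is a point mass for $t>0$ and uniform for $t=0$. On that set, (2) gives (b). It also gives (c), because a positive continuous function on a compact set has a positive minimum. Hence Assumption 3.2 follows from the hypotheses of [1].

The assumption also covers the soft-max rule [1, Eq. (9)], which is discontinuous even on that set. This rule gives weight $e^{x^b/\tau}$ to each target with $x^b>0$, so (c) holds with the bound $e^{-B/\tau}/|\mathcal A_i|$.

### 3.2 Convergence

THEOREM 3.1. *Let $0<\rho<1$, and let Assumptions 3.1 and 3.2 hold. Suppose that from every profile some better reply path ends at a strict Nash equilibrium. Then, almost surely, there is a strict Nash equilibrium $a^*$ such that $a(k)=a^*$ for all sufficiently large $k$.*

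*Proof.* Let $M$ and $\delta$ be the largest and the smallest nonzero values of $|D_i^b(a)|$. By (1), all regrets stay in $[-M,M]$. Choose $N$ with $2M(1-\rho)^N\le\delta/2$.

The *state* after step $k$ is $(a,R)=(a(k),R(k+1))$. A *pause* consists of $N$ repetitions of the current profile, and a *switch* is a step at which exactly one vehicle changes its target. Since $D_i^{a_i}(a)=0$, Eq. (1) shows that

$$\text{a step at which }\mathcal V_i\text{ proposes }b\text{ multiplies }R_i^b\text{ by }1-\rho>0.\tag{3}$$

By Assumption 3.2(a) and (c), there is an $f\in(0,1]$ such that $\mathrm{RM}_i^b(R_i)\ge f$ whenever

$$R_i^b\ge\delta/2\quad\text{or}\quad R_i\text{ has no positive entry}.\tag{4}$$

Put $c:=\underline\varepsilon f(1-\bar\varepsilon)^n$. Whatever the past, a repetition of the current profile has probability at least $c$. So does a switch of $\mathcal V_i$ to $b$, provided that (4) holds.

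We use two claims. The first describes the regrets after a pause.

CLAIM 3.1. *At the end of a pause at $a$, we have $R_i^b\ge\delta/2$ if $D_i^b(a)>0$, and $R_i^b<0$ if $D_i^b(a)<0$.*

*Proof.* Each repetition multiplies $R_i^b-D_i^b(a)$ by $1-\rho$. The pause therefore leaves $|R_i^b-D_i^b(a)|\le\delta/2$. □

The second claim identifies absorbing states. Call $(a,R)$ *locked* if $a$ is a strict Nash equilibrium and, for every $i$, the only positive entry of $R_i$ is $R_i^{a_i}$.

CLAIM 3.2. *A locked state is followed by a locked state with the same profile.*

*Proof.* By Assumption 3.2(b), every vehicle repeats its target. Its regret for that target stays positive by (3), and its other regrets stay nonpositive by (1). □

*Final Step: Reaching a Locked State.* Start from any state. Take a better reply path, with fewer than $|\mathcal A|$ moves, from the current profile to a strict Nash equilibrium $a^*$. Consider the following sequence of proposals, in which we pause at the start and after every switch.

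1. Make the switches along the path. By Claim 3.1, each satisfies (4).
2. Take $i=1,\dots,n$ in turn. Each turn begins at the end of a pause at $a^*$, so $R_i^b<0$ for all $b\ne a_i^*$. If $R_i^{a_i^*}>0$, do nothing. Otherwise $R_i$ has no positive entry, and we switch $\mathcal V_i$ to any $b\ne a_i^*$, as (4) allows. Now $a_i^*$ is a better reply, so after the pause $R_i^{a_i^*}\ge\delta/2$. Switch $\mathcal V_i$ back to $a_i^*$, as (4) again allows.

After its turn, $\mathcal V_i$ has positive regret for $a_i^*$ and proposes nothing else, so this regret stays positive by (3). The sequence ends with a pause at $a^*$, which leaves all other regrets negative. The final state is therefore locked.

The sequence has at most $T:=(|\mathcal A|+2n)(N+1)$ steps, each of conditional probability at least $c$. Thus, whatever the past, the state is locked within $T$ further steps with probability at least $c^T$. By Claim 3.2 and induction on $m$,

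$$\mathbf{Prob}\{\text{the state after step }1+mT\text{ is not locked}\}\le(1-c^T)^m.\tag{5}$$

So a locked state is reached almost surely, and its profile is proposed forever. □

The theorem of [1] and its extension to weakly acyclic games follow at once.

COROLLARY 3.1. *Let $0<\rho<1$, and let Assumptions 3.1 and 3.2 hold. In an ordinal potential game or a weakly acyclic game, if there are no ties, then the proposals converge almost surely to a pure Nash equilibrium. In place of the absence of ties, it suffices that every pure Nash equilibrium be strict.*

*Proof.* In an ordinal potential game, each better reply increases $\phi$. Successive better replies must therefore stop at a pure Nash equilibrium, and the game is weakly acyclic. Without ties, every pure Nash equilibrium is strict. Now apply Theorem 3.1. □

## 4 Discussion of the Hypotheses

### 4.1 Memory

The next proposition shows that $\rho=1$ must be excluded. It also shows that, for every $\rho$, stepping away from an equilibrium is a real feature of the dynamics.

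PROPOSITION 4.1. *Let Assumptions 3.1 and 3.2(a) hold.*

*(i) If $\rho=1$, then with probability one the proposals do not converge to a pure Nash equilibrium.*

*(ii) For any $\rho\in(0,1]$, if $a(1)$ is a pure Nash equilibrium, then with probability one some later proposal differs from $a(1)$.*

*Proof.* A vehicle with no positive regret changes its target with probability at least $\underline\varepsilon/2$. If $\rho=1$, then $R_i(k+1)=D_i(a(k))$, which has no positive entry when $a(k)$ is an equilibrium. Remaining at an equilibrium from a given step onward thus has probability zero. A countable union over the steps gives (i).

In (ii), as long as $a(1)$ is repeated, $R_i(k+1)=[1-(1-\rho)^k]D_i(a(1))$ has no positive entry. The same reasoning applies. □

A single vehicle with two targets, of utilities 0 and 1, is therefore a counterexample to [1, Theorem 4.1] at $\rho=1$.

### 4.2 Comparisons

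The two parts of the original proof that we omit each rely on a hypothesis that Theorem 3.1 does without. The preparatory phase uses the absence of ties at arbitrary profiles, and the invariance lemma uses (2). The following examples violate these hypotheses.

*Example 4.1.* Take Example 3.3 of [1] with the null target $\mathcal T_0$ included, so that $\mathcal A_i=\{\mathcal T_0,\mathcal T_i,\mathcal T_{n+1}\}$ and $n>2$. Give each vehicle its marginal contribution to the global utility, which makes the global utility a potential. Then $\mathcal V_i$ receives 0 from $\mathcal T_0$ and 1 from $\mathcal T_i$. From $\mathcal T_{n+1}$ it receives 2 if all other vehicles choose that target, and 0 otherwise.

This game has ties between $\mathcal T_0$ and $\mathcal T_{n+1}$. However, best replies are always unique, so every pure Nash equilibrium is strict and Corollary 3.1 applies.

*Example 4.2.* Let a vehicle choose its target of positive regret when there is exactly one, and otherwise choose uniformly among all its targets. This response function allows a move from a target of positive regret to one of negative regret, which is what the invariance lemma rules out. It nevertheless satisfies Assumption 3.2, so Theorem 3.1 applies.

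## 5 Conclusions

For $0<\rho<1$, the convergence theorem for regret monitoring with fading memory and inertia follows from one sequence of proposals: a better reply path to a strict equilibrium, followed by at most one round trip per vehicle. At $\rho=1$, convergence to a pure equilibrium fails. The estimate (5) gives a finite expected negotiation time, but its constants are crude. The argument also does not determine which equilibrium is selected.

## Nomenclature

- $D_i^b(a)$ = gain to $\mathcal V_i$ from changing to target $b$ at profile $a$
- $R_i^b$ = discounted regret of $\mathcal V_i$ for target $b$
- $\mathrm{RM}_i^b(x)$ = probability that the response to regret vector $x$ is $b$
- $\alpha_i(k)$ = probability that $\mathcal V_i$ uses its response function at step $k$
- $\|x\|_\infty$ = largest absolute value of an entry of $x$
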